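# Sample Reuse at Square-Root Cost for Polynomial Requirements under Box Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample reuse evaluates the robustness function of a system with $d$ uncertain parameters over a whole range of radii, with the accuracy of $N$ experiments per radius. Its expected cost is at most $(1+d\ln(r_{\max}/r_{\min}))N$ experiments, whatever requirement is being tested.

We show that the factor $d$ can be replaced by a constant multiple of $\min\{d,\kappa\sqrt d\}$ when the uncertainty sets are boxes and the requirement is described by polynomials whose squared degrees sum to at most $\kappa^2$. The new scheme uses only $\kappa$ and pass/fail outcomes. At each radius its estimate is unbiased and has variance at most $1/(4N)$. For $\kappa\ge3$, and $N$ between an absolute constant and $d$, no nonadaptive scheme does better by more than a constant factor. For $\kappa\ge 2$, the same quantity gives the order of the steepest possible roll-off of the robustness curve in the logarithm of the radius.

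## 1 Introduction

Probabilistic robustness analysis describes a control system by the proportion of parameter values for which it meets a requirement. Let $f:\mathbb R^d\to\{0,1\}$ be the Borel indicator of the requirement, and let $\mathscr B_r=[-r,r]^d$ be the uncertainty box of radius $r$. The *robustness function* is
$$
\mathbb P(r)=\frac1{\operatorname{vol}(\mathscr B_r)}\int_{\mathscr B_r}f(q)\,dq .
$$
An *experiment* is one evaluation of $f$.

Chen, Aravena and Zhou [4] argue that a designer needs the entire curve $\mathbb P$, since a controller with a good margin may have a curve that falls steeply just beyond that margin. They bound the cost of sample reuse along any nested chain of sets, extending [5, 6]. For boxes, their theorem supplies $N$ independent experiments at each of arbitrarily many radii in $[r_{\min},r_{\max}]$, at an expected cost of at most
$$
(1+dL)N,\qquad L=\ln\frac{r_{\max}}{r_{\min}}. \tag{1}
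$$
The dimension enters the discretization bounds of Barmish, Lagoa and Tempo [3] and of [6] in the same way, because the slope of $\mathbb P$ against $\ln r$ can be as large as $d$. A cost independent of $d$ is obtained in [7], but for a different sampling law and robustness measure.

These bounds make no use of the requirement. Yet stability and many performance specifications are polynomial conditions on the parameters. This suggests a question. *How fast can the robustness curve of a polynomial requirement roll off, and how many experiments does it really take to compute?* We answer it for boxes. For a requirement of degree $\kappa\ge3$, both the steepest slope and the cost are governed by $\min\{d,\kappa\sqrt d\}$.

The idea is as follows. When the radius grows by a factor much larger than $1+1/d$, nearly every sample from the new box lies outside the old one, and ordinary reuse stops working. However, only a few coordinates of such a sample are out of range, and only slightly. We stretch a thin boundary layer of the smaller box until that box fills the larger one. The resulting distortion of the uniform law is small enough to correct with weights. The stretch also rarely changes the outcome of a polynomial requirement, so a few additional experiments remove the remaining bias.

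Several tools come from earlier work. The telescoping estimator follows the multilevel method of Heinrich [10] and Giles [9], and its random sample sizes are in the spirit of Rhee and Glynn [14]. Mixtures of uniform laws on boxes were used in robustness analysis by Barmish and Lagoa [2]. One lower bound uses a Gaussian testing argument of the kind used for trace estimation [16].

We also need a dimension-free estimate for the area of a polynomial zero set in the cube, and we include a proof. It is related to Ball's theorem on hyperplane sections [1] and to Kosov's gradient inequalities [12]. The proof is a Kac–Rice count, which extends to two angles the zero counting that Kane [11] used in Gaussian space. The order $\kappa\sqrt d$ also occurs in the Gotsman–Linial bound for average sensitivity on the discrete cube [13]. That bound concerns a different quantity and is not used here.

## 2 Square-Root Bound of Complexity

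Let $\kappa\ge1$. We say that a requirement $f$ has *degree at most $\kappa$* if there are nonconstant real polynomials $p_1,\dots,p_s$, with $s\ge0$ and
$$
\sum_{j=1}^s(\deg p_j)^2\le\kappa^2,
$$
such that $f$ is locally constant outside $Z=\bigcup_j\{p_j=0\}$. Every Boolean combination of sign conditions on the $p_j$ qualifies. Throughout,
$$
\Lambda=\min\{d,\kappa\sqrt d\},
$$
$N$ is a positive integer, and $c,C$ are positive absolute constants that may change from line to line.

A *scheme* performs a random number $\boldsymbol n$ of experiments and returns an estimate $\widehat{\mathbb P}(r)$ for every $r\in[r_{\min},r_{\max}]$. It is *nonadaptive* if it chooses all its points without seeing any outcome, as sample reuse does.

**Theorem 1.** *Let $d\ge1$, $\kappa\ge1$ and $0<r_{\min}\le r_{\max}<\infty$. For every $N$ there is a nonadaptive scheme, with all its points in $\mathscr B_{r_{\max}}$, such that*
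$$
\boxed{\;\mathbb E[\boldsymbol n]\le C\left(1+\min\{d,\kappa\sqrt d\}\,\ln\frac{r_{\max}}{r_{\min}}\right)N\;}
$$
*and the following hold for each $r\in[r_{\min},r_{\max}]$.*

*(a) For every requirement, $\mathbb E[\widehat{\mathbb P}(r)]=\mathbb P(r)$.*

*(b) For every requirement of degree at most $\kappa$, $\operatorname{Var}\widehat{\mathbb P}(r)\le 1/(4N)$.*

**Remark 1.** The value $1/(4N)$ is the worst-case variance of the average of $N$ independent experiments. The scheme never sees the polynomials. If $\kappa$ is underestimated, the variance bound may fail, but the estimate stays unbiased.

The next result determines the steepest roll-off.

**Theorem 2.** *For a requirement of degree at most $\kappa$ and $0<r<r'$,*
$$
|\mathbb P(r')-\mathbb P(r)|\le\min\{d,\,9\kappa\sqrt d\}\,\ln\frac{r'}r .
$$
*Conversely, for all $d\ge1$ and $\kappa\ge2$, some single polynomial inequality of degree at most $\kappa$ has $\mathbb P(e^{-\Delta})\ge\frac34$ and $\mathbb P(1)\le\frac14$ with $0<\Delta\le C/\Lambda$.*

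These steep curves lead to lower bounds on the cost.

**Theorem 3.** *There is an absolute constant $N_0$ with the following property. Let $\kappa\ge3$ and $N\ge N_0$. Suppose a scheme has mean square error at most $1/(4N)$ at each $r\in[r_{\min},r_{\max}]$, for every requirement of degree at most $\kappa$.*

*(a) Even if the scheme is adaptive, $\mathbb E[\boldsymbol n]\ge c(1+\Lambda L)$ for some such requirement.*

*(b) If the scheme is nonadaptive, $\mathbb E[\boldsymbol n]\ge c(1+\Lambda L)\min\{N,d\}$.*

Theorems 1 and 2 also give a confidence band for the whole curve.

**Corollary 1.** *Let $\varepsilon,\delta\in(0,\frac12)$. For a requirement of degree at most $\kappa$, the function $\mathbb P$ can be estimated within $\varepsilon$ uniformly on $[r_{\min},r_{\max}]$, with probability at least $1-\delta$, at an expected cost of at most*
$$
C\,\frac{1+\Lambda L}{\varepsilon^2}\,\ln\frac{2+\Lambda L}{\varepsilon\delta}.
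$$

### 2.1 Observations on the results

For $\kappa\ge3$ and $N_0\le N\le d$, the optimal nonadaptive cost has order $(1+\Lambda L)N$, with no logarithmic gap. In this range, (1) has the optimal order once $\kappa\ge\sqrt d$. For fixed $\kappa$ and $L>0$, it exceeds the optimum by a factor of order $\sqrt d$.

The shape of the uncertainty set matters. On Euclidean balls, the quadratic requirement $|q|^2\le1$ has robustness function $r^{-d}$ for $r\ge1$. Moreover, the proof of Theorem 3(a), applied to disjoint shells $\{2^{-1/d}\rho<|q|\le\rho\}$, shows that $c(1+dL)$ experiments are needed on balls already for $\kappa=3$.

The guarantee of Theorem 1 is a variance bound. The scheme does not produce $N$ independent uniform points in each box, and we do not claim the smaller variance $\mathbb P(r)(1-\mathbb P(r))/N$. The constants are large and have not been optimized, so the improvement on (1) is in the order of growth.

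## 3 Proof of the Main Theorems

We begin with two estimates on zero sets and use them to control the stretching of a box. The upper bounds follow, and the lower bounds come last. We write $\mathcal H^{d-1}$ for surface measure and use the area and coarea formulas for rectifiable sets [8].

**Lemma 1.** *If $p\ne0$ is a polynomial of degree at most $k$ on $\mathbb R^d$, then*
$$
2^{-d}\,\mathcal H^{d-1}\big(\{p=0\}\cap(-1,1)^d\big)\le18k^2 .
$$

*Proof.* We may assume that $p$ is nonconstant and square-free. The set $\{p=0,\nabla p=0\}$ then has dimension at most $d-2$ and can be ignored.

Let $a_i,b_i,u_i,v_i$, $1\le i\le d$, be independent uniform points of the unit sphere in $\mathbb R^3$. Let $R(u,s)$ be the rotation through angle $s$ about $u$. Define
$$
q_i(s,t)=\langle R(u_i,s)a_i,\,R(v_i,t)b_i\rangle,\qquad F(s,t)=p(q(s,t)).
$$
By rotation invariance, the law of $F$ is invariant under shifts of $(s,t)$. We compute at $(0,0)$, where $q$ is uniform on $[-1,1]^d$ by Archimedes' theorem.

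Let $e_i$ be the unit vector along $b_i\times a_i$, and put $x_i=\langle v_i,e_i\rangle$ and $y_i=-\langle u_i,e_i\rangle$. Let $\psi_i$ be the angle from the bisector of $a_i,b_i$ to the projection of $v_i$ on their plane. Given $q$, all these variables are independent, with $x_i,y_i$ uniform on $[-1,1]$ and $\psi_i$ a uniform angle. Differentiation gives
$$
\partial_sq_i=\sqrt{1-q_i^2}\,y_i,\qquad \partial_tq_i=\sqrt{1-q_i^2}\,x_i,
$$
$$
\partial_t^2q_i=\langle a_i,v_i\rangle\langle b_i,v_i\rangle-q_i=\tfrac12(1-x_i^2)(q_i+\cos2\psi_i)-q_i .
$$
Put $\xi_i=\sqrt{1-q_i^2}\,\partial_ip(q)$, so that $\xi\neq0$ almost surely. Then
$$
F_s=\langle\xi,y\rangle,\qquad F_t=\langle\xi,x\rangle,\qquad 
F_{tt}=Q(q,x)+\tfrac12\sum_i(1-x_i^2)\,\partial_ip(q)\cos2\psi_i ,
$$
where $Q$ depends only on $q$ and $x$.

Let $X$ be a linear combination of independent symmetric variables of kurtosis at most 3. Then $\mathbb EX^4\le3(\mathbb EX^2)^2$. Symmetry and Hölder's inequality give $\mathbb E|z+X|\ge\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$ for every real $z$. Using this, and the Cauchy–Schwarz inequality for the second bound, we get
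$$
\mathbb E\big[|F_s|\,\big|\,q\big]\ge\frac{|\xi|}3,\qquad
\mathbb E\big[|F_{tt}|\,\big|\,q,x\big]\ge\frac{\sum_i(\partial_ip)^2(1-x_i^2)}{\sqrt{24}\,|\nabla p|}.
$$

Fix $i$ and reweight the law of $x$ by $\frac32(1-x_i^2)$. Under the new probability law, $\langle\xi,x\rangle$ has an even log-concave density and variance at most $|\xi|^2/3$. A density bounded by $M$ has variance at least $1/(12M^2)$, so this density is at least $1/(2|\xi|)$ at zero. Since $F_s$ is independent of $(F_t,F_{tt})$ given $q$,
$$
\liminf_{\eta\downarrow0}\frac{\mathbb E\big[|F_sF_{tt}|\mathbf 1_{\{|F_t|\le\eta\}}\,\big|\,q\big]}{2\eta}
\ge\frac{|\xi|}3\cdot\frac{|\nabla p|}{\sqrt{24}}\cdot\frac23\cdot\frac1{2|\xi|}
=\frac{|\nabla p|}{9\sqrt{24}}. \tag{2}
$$
The Jacobian of $(s,t)\mapsto(F,F_t)$ is $\mathcal J=F_sF_{tt}-F_tF_{st}$. As $F_{st}$ is bounded and $\Pr\{|F_t|\le\eta\mid q\}\to0$, inequality (2) also holds with $\mathcal J$ in place of $F_sF_{tt}$.

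The function $F$ is a trigonometric polynomial of degree at most $k$ in each variable. After multiplication by $e^{\mathrm ik(s+t)}$, the equations $F=z_1$ and $F_t=z_2$ are polynomial of degree at most $4k$ in $(e^{\mathrm is},e^{\mathrm it})$. By Bézout's inequality, they have at most $16k^2$ solutions in $[0,2\pi)^2$ with $\mathcal J\ne0$. The area formula and shift invariance give
$$
4\pi^2\,\mathbb E\big[|\mathcal J|\mathbf 1_{\{|F|\le\varepsilon,\ |F_t|\le\eta\}}\big]\le16k^2\cdot4\varepsilon\eta .
$$
By (2) and Fatou's lemma,
$$
\frac1{2\varepsilon}\mathbb E\big[|\nabla p(q)|\mathbf 1_{\{|p(q)|\le\varepsilon\}}\big]\le\frac{36\sqrt{24}}{\pi^2}k^2\le18k^2 .
$$
By the coarea formula and the implicit function theorem, the lower limit of the left side as $\varepsilon\downarrow0$ is at least $2^{-d}$ times the area of the regular part of $\{p=0\}$ in $(-1,1)^d$. $\square$

From now on, $A=18\kappa^2$ and $Z$ is a union of zero sets as in Section 2. Let $\nu$ be its unit normal, and let $\alpha$ be the restriction of $2^{-d}\mathcal H^{d-1}$ to $Z\cap(-1,1)^d$. By Lemma 1, $\alpha$ has mass at most $A$.

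**Lemma 2.** *Let $0<\tau<1$ and $\chi_i=\mathbf 1_{\{|q_i|>1-\tau\}}$. Then*
$$
I:=\int\sum_{i=1}^d\chi_i|\nu_i|\,d\alpha\le A\big(1+\sqrt{\tau d}\big).
$$

*Proof.* Two applications of the Cauchy–Schwarz inequality give $I^2\le A\int\sum_i\chi_i\,d\alpha$.

For all but finitely many $y$, no $p_j$ vanishes identically on the slice $q_i=y$. The coarea formula on $Z$ and Lemma 1 in dimension $d-1$ therefore give
$$
\int\chi_i\sqrt{1-\nu_i^2}\,d\alpha\le2^{-d}\cdot2\tau\cdot2^{d-1}A=\tau A .
$$
For $d=1$ the left side is zero. Since $1\le|\nu_i|+\sqrt{1-\nu_i^2}$, we obtain $I^2\le A(I+\tau dA)$, which implies the claim. $\square$

We can now define the stretch. Let $0<r\le r'$ and $0<\tau<1$, and assume that $b=(1-\tau)r'$ is less than $r$. The *stretch of width $\tau$* is the odd increasing bijection $S:[-r,r]\to[-r',r']$ that is the identity on $[0,b]$ and affine on $[b,r]$. Its slope is at least 1. Applied to every coordinate, it maps $\mathscr B_r$ onto $\mathscr B_{r'}$. Norms of functions on an interval refer to the uniform probability law on that interval.

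**Lemma 3.** *Let $Y$ be uniform on $\mathscr B_r$, and let $\gamma=r'/r-1$.*

*(a) Each coordinate of $SY$ has a density $w$, relative to the uniform law on $[-r',r']$, with $\|w-1\|_2\le\gamma/\sqrt\tau$.*

*(b) If $f$ has degree at most $\kappa$, then $\Pr\{f(Y)\ne f(SY)\}\le\gamma A(1+\sqrt{\tau d})$.*

*Proof.* The function $w-1$ equals $\gamma$ on a set of probability $1-\tau$, is constant elsewhere, and has mean zero. Hence $\|w-1\|_2^2=\gamma^2(1-\tau)/\tau$, which proves (a).

For $0\le\lambda\le1$, let $S_\lambda=(1-\lambda)\mathrm{id}+\lambda S$. It maps $\mathscr B_r$ onto $\mathscr B_\rho$, where $\rho=r+\lambda(r'-r)$. Let $g_\lambda$ be the Lebesgue density of $S_\lambda Y$. The velocity $V_\lambda(z)=(S-\mathrm{id})(S_\lambda^{-1}z)$ has $i$th coordinate bounded in absolute value by $\gamma r\mathbf 1_{\{|z_i|>b\}}$.

If $f(Y)\ne f(SY)$, the segment from $Y$ to $SY$ meets $Z$. Discard the null event that some $|Y_i|$ equals $b$ or $r$, and with it the points $z$ having some $|z_i|\in\{b,\rho\}$. On what remains, $(\lambda,z)\mapsto S_\lambda^{-1}z$ is smooth. Restricted to $z\in Z$, it has Jacobian $|\langle V_\lambda,\nu\rangle|/\det DS_\lambda$. The area formula gives
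$$
\Pr\{f(Y)\ne f(SY)\}\le\gamma r\int_0^1\!\!\int_Z\sum_i\mathbf 1_{\{|z_i|>b\}}|\nu_i|\,g_\lambda\,d\mathcal H^{d-1}\,d\lambda. \tag{3}
$$

Each coordinate of $S_\lambda Y$ has a density that is a convex combination of the uniform densities on $[-b,b]$ and $[-\rho,\rho]$. Thus $g_\lambda$ is a convex combination of uniform densities on boxes with half-widths in $\{b,\rho\}$.

Replace $g_\lambda$ by one of these densities. Only coordinates of half-width $\rho$ then contribute to the sum in (3). Rescale the box to $[-1,1]^d$, which preserves degrees. The measure $|\nu_i|\,d\mathcal H^{d-1}$ is projected area along the $i$th axis, counted with multiplicity. Each contributing term is therefore $1/\rho$ times the corresponding term for the rescaled set. Since $b/\rho\ge1-\tau$, Lemma 2 bounds the inner integral by $A(1+\sqrt{\tau d})/\rho$. Averaging over the boxes and using $r\le\rho$ proves (b). $\square$

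**Proof of the upper bound in Theorem 2.** The uniform laws on $\mathscr B_r$ and $\mathscr B_{r'}$ are at total variation distance $1-(r/r')^d\le d\ln(r'/r)$. This gives the bound with constant $d$.

For the other bound, take $\tau=1/(2A)$ and let $\gamma$ be small. The density $W$ of $SY$ relative to the uniform law on $\mathscr B_{r'}$ is a product, so Lemma 3(a) gives $\|W-1\|_2^2\le(1+\gamma^2/\tau)^d-1$. Together with Lemma 3(b), this yields
$$
|\mathbb P(r')-\mathbb P(r)|\le\gamma A(1+\sqrt{\tau d})+\tfrac12\sqrt{(1+\gamma^2/\tau)^d-1}
=\gamma\big(A+\sqrt{2Ad}\big)+O(\gamma^2),
$$
with a remainder independent of $r$. Subdividing an arbitrary interval shows that $\mathbb P$ is Lipschitz in $\ln r$ with constant $18\kappa^2+6\kappa\sqrt d$. This constant is less than $9\kappa\sqrt d$ whenever $9\kappa\sqrt d<d$. $\square$

We next construct the scheme of Theorem 1 for $\kappa<\sqrt d$. Set
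$$
h_j=\frac{2^{-j}}{100\,\kappa\sqrt d},\qquad\tau_j=\frac{2^{-j}}{\kappa^2}.
$$
Let $J$ be the least integer with $h_J\le10^{-4}/d$, so that $2^J<200\sqrt d/\kappa$. For $0\le j\le J$, define the nested grids
$$
\mathcal G_j=\{r_{\max}e^{-mh_j}:\ m=0,1,\dots,\lfloor L/h_j\rfloor\}.
$$

For $j\ge1$ and $\rho\in\mathcal G_j$, let $\rho'$ be the least point of $\mathcal G_{j-1}$ with $\rho'\ge\rho$. Then $\rho'/\rho\in\{1,e^{h_j}\}$, and so $\rho'/\rho-1\le2h_j$. Let $S_{j,\rho}:\mathscr B_\rho\to\mathscr B_{\rho'}$ be the stretch of width $\tau_j$. It is well defined because $h_j\le\tau_j\le\frac12$ implies $(1-\tau_j)e^{h_j}<1$. Put
$$
D_{0,\rho}(y)=f(y),\qquad D_{j,\rho}(y)=f(y)-f(S_{j,\rho}y)\quad(j\ge1).
$$

Fix $r\in[r_{\min},r_{\max}]$, and let $r_j$ be the least point of $\mathcal G_j$ with $r_j\ge r$. Let $Y_J$ be uniform on $\mathscr B_r$, and set $Y_{j-1}=S_{j,r_j}Y_j$. Then $Y_j$ lies in $\mathscr B_{r_j}$ and has independent coordinates. Write
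$$
W_{j,r}(y)=\prod_{i=1}^dw_j(y_i)
$$
for its density relative to the uniform law on $\mathscr B_{r_j}$. These weights do not depend on $f$. If $U_j$ is uniform on $\mathscr B_{r_j}$, telescoping gives, for every requirement,
$$
\mathbb P(r)=\mathbb E f(Y_J)=\sum_{j=0}^J\mathbb E\big[W_{j,r}(U_j)\,D_{j,r_j}(U_j)\big]. \tag{4}
$$

**Lemma 4.** *If $f$ has degree at most $\kappa$, then for $0\le j\le J$,*
$$
\mathbb E\big[W_{j,r}(U_j)^2D_{j,r_j}(U_j)^2\big]\le6\cdot2^{-5j/4}.
$$

*Proof.* We have $w_J=(r_J/r)\mathbf 1_{[-r,r]}$ and $w_{j-1}=T_jw_j$, where, with $S=S_{j,r_j}$,
$$
(T_jg)(Sx)=\frac{r_{j-1}}{r_j}\,\frac{g(x)}{S'(x)} .
$$
Since $S'\ge1$, it follows that $0\le w_j\le r_j/r\le e^{0.01}$ and $\|T_jg\|_2^2\le(r_{j-1}/r_j)\|g\|_2^2$. A direct computation and Lemma 3(a) give
$$
\|w_J-1\|_2^2=\frac{r_J}r-1\le\frac{2\cdot10^{-4}}d,\qquad
\|T_j1-1\|_2\le\frac{2h_j}{\sqrt{\tau_j}}=\frac{0.02\cdot2^{-j/2}}{\sqrt d}.
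$$
Iterating the identity $w_{j-1}-1=T_j(w_j-1)+(T_j1-1)$, we find
$$
\|w_j-1\|_2\le\frac{e^{0.005}}{\sqrt d}\Big(0.01\sqrt2+0.02\sum_{i\ge1}2^{-i/2}\Big)\le\frac{0.07}{\sqrt d}.
$$
By Taylor's formula, $w^{12}\le1+12(w-1)+66e^{0.1}(w-1)^2$ for $0\le w\le e^{0.01}$. Since $w_j$ has mean 1,
$$
\mathbb E\,W_{j,r}(U_j)^{12}\le(1+0.36/d)^d\le2. \tag{5}
$$

For $j\ge1$, Lemma 3(b) gives
$$
\Pr\{D_{j,r_j}(U_j)\ne0\}\le2h_jA\big(1+\sqrt{\tau_jd}\big)=0.36\Big(\frac{\kappa}{\sqrt d}\,2^{-j}+2^{-3j/2}\Big).
$$
Now $\kappa/\sqrt d\le\min\{1,200\cdot2^{-j}\}\le15\cdot2^{-j/2}$, so this probability is at most $6\cdot2^{-3j/2}$. The same bound is trivial for $j=0$. By (5) and Hölder's inequality, the expectation in the lemma is at most $2^{1/6}(6\cdot2^{-3j/2})^{5/6}\le6\cdot2^{-5j/4}$. $\square$

**Proof of Theorem 1.** Suppose first that $\kappa<\sqrt d$, and let $N_j=300N\,2^{-9j/8}$. Independently for each $j$ and each $\rho\in\mathcal G_j$, draw a Poisson number, with mean $N_j$, of independent uniform points of $\mathscr B_\rho$. Call this set $X_{j,\rho}$, and evaluate $D_{j,\rho}$ on it. The same experiments serve all radii through
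$$
\widehat{\mathbb P}(r)=\sum_{j=0}^J\frac1{N_j}\sum_{y\in X_{j,r_j}}W_{j,r}(y)\,D_{j,r_j}(y).
$$

This estimate is unbiased by (4). The variance of a Poisson sum is the Poisson mean times the second moment of one term. Since $\sum_{j\ge0}2^{-j/8}<12.1$, Lemma 4 gives
$$
\operatorname{Var}\widehat{\mathbb P}(r)\le\sum_{j\ge0}\frac{6\cdot2^{-5j/4}}{N_j}\le\frac{12.1}{50N}<\frac1{4N}.
$$
Each point costs at most two experiments. Hence
$$
\mathbb E[\boldsymbol n]\le\sum_{j=0}^J2N_j\big(1+100\cdot2^j\Lambda L\big)\le7260\,(1+100\Lambda L)N .
$$

If $\kappa\ge\sqrt d$, draw $11N$ uniform points from the box of each radius $r_{\max}e^{-m/d}$, for $m=0,\dots,\lfloor dL\rfloor$. Given $r$, take the least such radius $\rho\ge r$ and average $(\rho/r)^df\mathbf 1_{\mathscr B_r}$ over its points. The estimate is unbiased, its variance is at most $e/(11N)<1/(4N)$, and the cost is at most $11(1+dL)N$. $\square$

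**Proof of Corollary 1.** Take a grid of spacing $\varepsilon/(18\Lambda)$ in $\ln r$. It has $M\le1+18\Lambda L/\varepsilon$ points. With $N=\lceil4/\varepsilon^2\rceil$, the error at a given grid point exceeds $\varepsilon/2$ with probability at most $\frac14$. By Hoeffding's inequality, the medians of $O(\ln(M/\delta))$ independent runs are within $\varepsilon/2$ at all grid points with probability at least $1-\delta$. Theorem 2 bounds the additional error between grid points by $\varepsilon/2$. $\square$

We turn to the lower bounds. The next lemma, with $k=\lfloor\kappa\rfloor$, completes the proof of Theorem 2.

**Lemma 5.** *For integers $d\ge1$ and $k\ge2$, there is a set $H=\{p\le0\}$, with $\deg p\le k$ and $tH\subset H$ for $0\le t\le1$, whose robustness function satisfies*
$$
\mathbb P(e^{-\Delta})\ge\tfrac34,\qquad\mathbb P(1)\le\tfrac14\qquad\text{for some }\ 0<\Delta\le\frac C{\min\{d,k\sqrt d\}}.
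$$

*Proof.* If $\sqrt d<1792$, take $p=16q_1^2-1$ and $\Delta=\ln4$. Otherwise let
$$
m=\min\big\{\lfloor(k+2)/4\rfloor,\ \lfloor\sqrt d/1792\rfloor\big\}.
$$
Then $m\ge1$ and $m\ge c\min\{k,\sqrt d\}$.

Let $z_*$ be the largest zero of the Legendre polynomial of degree $m$ shifted to $[0,1]$. Bruns' inequality [15, §6.21] states that $z_*=(1+\cos\vartheta)/2$ with $0<\vartheta<2\pi/(2m+1)$. With the symmetry of the zeros, this gives $1-z_*\le\min\{\frac12,3/m^2\}$.

Divide this Legendre polynomial by $z-z_*$, and normalize the quotient $\Psi$ so that $\int_0^1\Psi^2=1$. Orthogonality gives $\int_0^1z\Psi^2=z_*$. Define
$$
\varphi(x)=\int_0^{x^2}\Psi(z)^2\,dz .
$$
This even polynomial has degree $4m-2\le k$, increases on $[0,\infty)$, and satisfies $\varphi(0)=0$ and $\varphi(1)=1$. Let $\mu(\rho)$ be its mean on $[-\rho,\rho]$. For $\rho\le1$,
$$
\mu(\rho)\le\mu(1)=\int_0^1(1-\sqrt z)\Psi^2\,dz\le1-z_*\le\min\{\tfrac12,3/m^2\}.
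$$
Markov's polynomial inequality gives $|\varphi'|\le16m^2$ on $[-1,1]$. Hence $\varphi\ge\frac34$ on $[1-1/(64m^2),1]$, and on this interval $\mu'(\rho)=(\varphi(\rho)-\mu(\rho))/\rho\ge\frac14$.

Put $\eta=28/(m\sqrt d)$, which is at most $1/(64m^2)$. The means of $\sum_i\varphi(q_i)$ on $\mathscr B_{1-\eta}$ and $\mathscr B_1$ differ by at least $d\eta/4=7\sqrt d/m$. On both boxes the variance is at most $3d/m^2$, because $\varphi^2\le\varphi$ on $[-1,1]$.

Let $p$ be this sum minus the midpoint of the two means, and let $\Delta=-\ln(1-\eta)\le2\eta$. Chebyshev's inequality bounds both $1-\mathbb P(e^{-\Delta})$ and $\mathbb P(1)$ by $12/49<\frac14$. Monotonicity of $\varphi$ gives $tH\subset H$. $\square$

**Proof of Theorem 3.** Let $k=\lfloor2\kappa/3\rfloor$. Then $k\ge\max\{2,\kappa/3\}$ and $2k^2+1\le\kappa^2$. Split $q=(q',q'')$ into $d'=\lceil d/2\rceil$ and $d''=d-d'$ coordinates. Take $H$ and $\Delta$ from Lemma 5 in dimension $d'$, and put
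$$
\rho_\ell=r_{\min}e^{\ell\Delta},\qquad E_\ell=\rho_{\ell+1}H\setminus\rho_\ell H,\qquad \ell=0,\dots,\lfloor L/\Delta\rfloor .
$$
The sets $E_\ell$ are pairwise disjoint, and there are at least $c(1+\Lambda L)$ of them. For $q$ uniform on $\mathscr B_{\rho_\ell}$, the event $q'\in E_\ell$ has a probability $\theta\ge\frac12$ that does not depend on $\ell$. Let $\boldsymbol n_\ell$ count the experiments with $q'\in E_\ell$, so that $\boldsymbol n\ge\sum_\ell\boldsymbol n_\ell$.

(a) Take $N_0\ge16$. Run the scheme with the same randomness on $f=0$ and on $f=\mathbf 1_{\{q'\in E_\ell\}}$. By the error bound, the event $\widehat{\mathbb P}(\rho_\ell)\ge\frac14$ has probability at most $\frac14$ in the first run and at least $\frac34$ in the second. The runs coincide unless $\boldsymbol n_\ell\ge1$ in the first. Thus $\mathbb E[\boldsymbol n_\ell]\ge\frac12$ for $f=0$, and summing over $\ell$ proves (a).

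(b) If $d<N_0$, the claim follows from (a). Otherwise we may replace $N$ by $\min\{N,d\}$ and assume $N_0\le N\le d$. Let $\beta=K/\sqrt N$, where the absolute constant $K$ is chosen below and $N_0\ge K^2$.

Fix $\ell$. For $\sigma\in\{1,1+\beta\}$, let $g\in\mathbb R^{d''}$ be a centered Gaussian vector with covariance $\sigma^2I$, independent of the randomness of the scheme. Consider the requirement
$$
q'\in E_\ell\quad\text{and}\quad\langle g,q''\rangle\le\rho_\ell\sqrt{d''/3},
$$
which has degree at most $\kappa$. Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem,
$$
\Big|\mathbb P(\rho_\ell)-\theta\,\Phi\big(\sqrt{d''}/|g|\big)\Big|\le C\,\frac{\sum_i|g_i|^3}{|g|^3}.
$$
By the inequalities of Chebyshev and Markov, with probability at least $0.9$ we have both $\big||g|^2/\sigma^2-d''\big|\le C\sqrt{d''}$ and $\sum_i|g_i|^3\le Cd''$. For $N_0$ large, it follows on this event that
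$$
|\mathbb P(\rho_\ell)-\theta\Phi(1/\sigma)|\le C_1/\sqrt d\le C_1/\sqrt N,
$$
where $C_1$ is absolute and independent of $K$. In addition, $|\widehat{\mathbb P}(\rho_\ell)-\mathbb P(\rho_\ell)|\le2/\sqrt N$ with probability at least $15/16$.

The two values of $\theta\Phi(1/\sigma)$ differ by at least $\Phi'(1)\beta/4\ge\beta/17$. Choose $K>34(C_1+2)$. Selecting the value nearer to $\widehat{\mathbb P}(\rho_\ell)$ then identifies $\sigma$ with probability at least $0.8$ under either hypothesis. The two laws of the scheme's data are therefore at total variation distance at least $0.6$. By Pinsker's inequality, their relative entropy is at least $0.72$.

For an upper bound on this entropy, condition on the randomness of the scheme. Since the scheme is nonadaptive, this fixes all its points. The outcomes are determined by the projection of $g$ on the span of the $\boldsymbol n_\ell$ vectors $q''$ for which $q'\in E_\ell$. The relative entropy of the case $\sigma=1+\beta$ with respect to the case $\sigma=1$ is thus at most
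$$
\mathbb E[\boldsymbol n_\ell]\Big(\beta+\frac{\beta^2}2-\ln(1+\beta)\Big)\le\beta^2\,\mathbb E[\boldsymbol n_\ell].
$$
Hence $\mathbb E[\boldsymbol n_\ell]\ge0.72N/K^2$. The law of the points does not depend on the requirement, so summing over $\ell$ proves (b). $\square$

## 4 Application to Stability, Performance and Margins

To apply Theorems 1 and 2, one needs only a bound on $\kappa$. Such a bound can often be read off from the form of the model.

Consider first Hurwitz stability of a real $m\times m$ matrix $M(q)$ whose entries are polynomials of degree at most $\ell\ge1$. If one of its eigenvalues $\lambda_i$ lies on the imaginary axis, then either $\det M(q)$ or $\prod_{i<j}(\lambda_i+\lambda_j)$ vanishes. These are polynomials in $q$ of degrees at most $\ell m$ and $\ell m(m-1)/2$. Neither vanishes identically if $M(q)$ is stable for some $q$. Stability therefore has degree at most
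$$
\kappa=\frac{\ell\,m(m+1)}2 .
$$
Theorem 1 lowers the order of the cost when $d$ is large compared with $\ell^2m^4$.

For some performance requirements the order of the system plays no role. Let $T_0+\sum_iq_iT_i$ be a closed-loop transfer function, with each $T_i$ scalar, stable and of finite $H_2$ norm. A bound on its $H_2$ norm, on its gain at a given frequency, or on its step response at a given time is a polynomial inequality of degree at most 2. Any Boolean combination of $s$ such inequalities has degree at most $2\sqrt s$. Its robustness function can be estimated with variance at most $1/(4N)$ at each radius using
$$
\mathbb E[\boldsymbol n]\le C\big(1+\sqrt{sd}\,L\big)N
$$
experiments.

Finally, Theorem 2 limits the collapse beyond the margin that motivates [4]. Let $\rho_\varepsilon=\sup\{r:\mathbb P(r)\ge1-\varepsilon\}$ be the probabilistic robustness margin of a requirement of degree at most $\kappa$, and suppose $0<\rho_\varepsilon<\infty$. By continuity, $\mathbb P(\rho_\varepsilon)\ge1-\varepsilon$. Theorem 2 then gives, for $0\le\varepsilon<\varepsilon'<1$,
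$$
\rho_{\varepsilon'}\ge\rho_\varepsilon\exp\left(\frac{\varepsilon'-\varepsilon}{\min\{d,\,9\kappa\sqrt d\}}\right).
$$
For fixed degree, a fixed increase in risk thus enlarges the margin by a relative amount of order at least $1/\sqrt d$. Comparing volumes alone guarantees only order $1/d$.

## 5 Conclusions

For box uncertainty and requirements of degree at most $\kappa$, the factor $d$ in the cost of sample reuse can be replaced by a constant multiple of $\min\{d,\kappa\sqrt d\}$, with no bias and with the same worst-case variance at each radius. For $\kappa\ge2$, this is also the order of the steepest roll-off of the robustness curve. For $\kappa\ge3$, the cost has the optimal order among nonadaptive schemes when $N_0\le N\le d$, and among all schemes for each fixed $N\ge N_0$. We have not determined the best dependence on $N$ for adaptive schemes, or for $N$ much larger than $d$.
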